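# Solvability Thresholds for Set-Valued Mixed Quasi-Variational Inequalities with Restricted Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the inclusion $0\in S(u)+A(u-z)$, $z\in G(u)$, in a Hilbert space. The mapping $S$ is maximal and strongly monotone, and it may take empty or unbounded values. We ask when a small Hausdorff–Lipschitz constant of $G$, independent of the maximal monotone mapping $A$, guarantees a solution, assuming that the problems with $z$ frozen have uniformly bounded solutions.

For closed-valued $G$ and $S=I+N_C$, with $C$ a bounded convex body in dimension at least four, this happens exactly when the normalized normal mapping of $C$ is $\delta$-monotone. For $C^2$ bodies in dimension at least three, it happens exactly when the principal curvatures are uniformly pinched, and an ellipsoid with extreme semiaxes $a,b$ has critical constant $2ab/(a^2+b^2)$. For single-valued $G$ and arbitrary $S$, it happens exactly when an essential cosine of $S$ is positive.

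## 1 Introduction

Existence theorems for quasi-variational inequalities usually rest on compactness, order, or contraction; see, for example, [2, 14, 15, 19]. The contraction method reaches a very broad problem class, introduced by Huang et al. [9]. Let $H$ be a real Hilbert space, let $S,T,G:H\to 2^H$, $p:H\to H$ and $N:H\times H\to H$, and let $A(\cdot,z)$ be maximal monotone for each $z$. The problem asks for $u\in H$, $x\in S(u)$, $y\in T(u)$ and $z\in G(u)$ with

$$0\in N(x,y)+A(p(u),z).\tag{1}$$

Al-Shemas and Billups [1] argued that the mappings in (1) should be allowed to take empty and unbounded values, as the normal cone mapping $N_C$ of a convex set does. Their theorem requires the values of $S,T,G$ only to be closed. However, it also requires these mappings to be Lipschitz in the Hausdorff distance. The empty set is infinitely far from every other set, so the mappings are in fact nowhere empty. Moreover, such Lipschitz and monotonicity hypotheses force $N(S(\cdot),y)$ to be single-valued [13]. This leaves open which restricted domains the theory can admit.

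The question is already present in the following case of (1):

$$\text{find } u\in H \text{ and } z\in G(u) \text{ such that } 0\in S(u)+A(u-z).\tag{2}$$

As an example, take $S=I+N_C$ and $A=N_D-f$. Under a constraint qualification, (2) is then a quasi-variational inequality over $C\cap(D+z)$, with one fixed and one moving constraint.

Suppose that $S$ is single-valued, $\zeta$-strongly monotone and $L$-Lipschitz. The contraction argument of Nesterov and Scrimali [15] allows any Lipschitz constant below $\zeta/L$ for $G$, and Wachsmuth [19] improved this bound for gradients. Both bounds estimate the cosine of the largest angle between an increment of $u$ and the corresponding increment of $S(u)$. For $S=I+N_C$, this cosine is zero for every bounded convex body in dimension at least two, because large normal vectors are almost orthogonal to short boundary chords. Topological methods are also unavailable when $G$ has nonconvex values, even in finite dimensions.

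This paper determines when there is nevertheless a positive *threshold*, that is, a Lipschitz constant for $G$ below which (2) is solvable for all $A$. We always assume that the problems with $z$ frozen have uniformly bounded solutions. There are two main results.

* **Closed-valued $G$.** Let $S=I+N_C$, with $C$ a bounded convex body. If $\dim H\ge4$, the threshold is positive exactly when the normalized normal mapping of $C$ is $\delta$-monotone (Theorem 5.6). If $\dim H\ge3$ and the boundary is $C^2$, it is positive exactly when the largest principal curvature at each point is at most a fixed multiple of the smallest (Theorem 5.4). Thus a ball has threshold $1$, while a cube in $\mathbb R^4$ has threshold $0$.
* **Single-valued $G$.** For every maximal and strongly monotone $S$, the threshold, capped at $1$, is within an absolute factor of a cosine computed along weakly convergent sequences (Theorem 5.7).

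The existence proof for closed values uses the fact that a set-valued contraction can tolerate one scalar quantity on which the solution depends arbitrarily steeply. A step size control handles that scalar. The nonexistence proofs for closed values show that two independent steep directions can destroy solvability.

## 2 Preliminaries

As in [1], $M$ denotes the Hausdorff distance, with the value $\infty$ allowed. A mapping $G$ is *$M$-Lipschitz with constant $\mu$* if $M(G(u),G(u'))\le\mu\|u-u'\|$. When two points are compared, we write $\Delta u=u-u'$, $\Delta s=s-s'$, and so on.

Throughout, $G$ has nonempty closed values, $S$ and $A$ are maximal monotone, and $\langle\Delta u,\Delta s\rangle\ge\zeta\|\Delta u\|^2$ on $\operatorname{gph}S$ for some $\zeta>0$. In particular, $\|\Delta u\|\le\|\Delta s\|/\zeta$.

We use the following standard facts about maximal monotone mappings [3]. Their values are closed and convex, and their graphs are sequentially strong–weak closed. Such a mapping is onto if it is strongly monotone, and is everywhere defined if its range is bounded. A sum of two is maximal if one domain meets the interior of the other.

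**Definition 2.1** A *frozen solution at $z$* is a pair $(u,s)\in\operatorname{gph}S$ with $-s\in A(u-z)$. The pair $(A,G)$ is *regular* if there is an $R_0$ such that every $z\in G(H)$ has a frozen solution with $\|u\|,\|s\|\le R_0$.

By the facts above, each of the following implies regularity.

(a) $A$ has bounded range. Here $G$ may have unbounded values.

(b) $A:H\to H$ is Lipschitz and $G(H)$ is bounded.

(c) $S=I+N_C$, and there are $r,R>0$ with this property: for each $z\in G(H)$ there are $w$ and $a\in A(w-z)$ with $B(w,r)\subset C$ and $\|w\|,\|a\|\le R$.

In (c), write $s=u+n$. Monotonicity of $A$ gives $\|u-w\|^2+r\|n\|\le 2R\|u-w\|$, which bounds the solution.

**Definition 2.2** The threshold $\mu_{\rm cl}(S)$ is the supremum of the $\mu\in[0,1]$ such that (2) is solvable for every regular pair in which $G$ is $M$-Lipschitz with constant $\mu$. The threshold $\mu_{\rm sv}(S)$ is defined in the same way, using only single-valued $G$.

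**Definition 2.3** The *cosine* $\delta(B)$ of a monotone mapping $B$ is the largest $\delta\in[0,1]$ with $\langle\Delta u,\Delta s\rangle\ge\delta\|\Delta u\|\|\Delta s\|$ on $\operatorname{gph}B$. The *essential cosine* $\delta_e(B)$ is the largest $\delta\in[0,1]$ with

$$\liminf_n\big(\langle u_n-u,s_n-s\rangle-\delta\|u_n-u\|\|s_n-s\|\big)\ge0$$

whenever $(u_n,s_n)\in\operatorname{gph}B$ converges weakly to $(u,s)$.

Mappings with $\delta(B)>0$ are called *$\delta$-monotone* [11]. Let $W\ne0$ be bounded, self-adjoint and positive semidefinite, and let $\kappa_-\le\kappa_+$ be the ends of its spectrum. The Kantorovich inequality gives (see [8])

$$\delta(W)=\varphi(\kappa_-,\kappa_+),\qquad \varphi(a,b):=\frac{2\sqrt{ab}}{a+b}.\tag{3}$$

For a closed convex set $C\supset B(0,r)$, the *normalized normal mapping* is

$$V_C(x):=\{v\in N_C(x)\mid\langle v,x\rangle=1\}.$$

Its domain is $\partial C$. Since $\langle n,x\rangle\ge r\|n\|$ for $n\in N_C(x)$, all its elements have norm at most $1/r$.

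**Lemma 2.4** *Frozen solutions at $z$ and $z'$ satisfy*

$$\langle\Delta u,\Delta s\rangle\le\|\Delta z\|\,\|\Delta s\|.\tag{4}$$

*For a regular pair, $u=h(z)$ is a bounded continuous function of $z\in G(H)$. The set $\Sigma(z)$ of corresponding $s$ with $\|s\|\le R_0$ is nonempty, convex and weakly compact. If $z_n\to z$ in $G(H)$, $s_n\in\Sigma(z_n)$ and $s_n\rightharpoonup s$, then $s\in\Sigma(z)$.*

**Proof** Monotonicity of $A$ gives $\langle\Delta u-\Delta z,\Delta s\rangle\le0$, and hence (4). Thus $u$ is determined by $z$, and $\zeta\|\Delta u\|^2\le2R_0\|\Delta z\|$. The remaining claims follow from the convexity and closedness properties of $S$ and $A$. □

## 3 Iterative Algorithm

If $\delta(S)>0$, then (4) makes $h$ Lipschitz with constant $1/\delta(S)$. This is the usual contraction argument. The algorithm needs only the following weaker property.

**Definition 3.1** Let $\delta\in(0,1]$. The mapping $S$ is *$\delta$-monotone up to one scalar* if there are $\Lambda>0$ and a function $\tau(u,s)=\langle s,b(u)\rangle+c(u)$ such that, on $\operatorname{gph}S$,

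$$\langle\Delta u,\Delta s\rangle\ge\big(\delta\|\Delta s\|-\Lambda|\Delta\tau|\big)\|\Delta u\|.\tag{5}$$

Here $b:H\to H$ and $c:H\to\mathbb R$ are continuous and bounded on bounded sets.

Note that (5) holds if $\Delta s$ is always within $\frac\Lambda2|\Delta\tau|$ of a vector $w$ with $\langle\Delta u,w\rangle\ge\delta\|\Delta u\|\|w\|$.

For the rest of this section, assume that $S$ has this property, that $(A,G)$ is regular, and that $G$ is $M$-Lipschitz with constant $\mu<\delta$. For $z\in G(H)$, put

$$\Omega(z):=\{\tau(h(z),s)\mid s\in\Sigma(z)\}.$$

By Lemma 2.4, these are nonempty compact intervals contained in a fixed interval $[-\tau_*,\tau_*]$, and $\operatorname{gph}\Omega$ is closed in $G(H)\times\mathbb R$.

**Lemma 3.2** *There are constants $k,k'$ with $\mu k<1$ and a mapping $\tilde h:H\times\mathbb R\to H$ such that*

$$\|\tilde h(z,t)-\tilde h(z',t')\|\le k\|\Delta z\|+k'|\Delta t|,$$

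*and $\tilde h(z,t)=h(z)$ whenever $t\in\Omega(z)$.*

**Proof** Let $t\in\Omega(z)$ and $t'\in\Omega(z')$. Combining (4), (5) and $\|\Delta u\|\le\|\Delta s\|/\zeta$ gives

$$\delta\|h(z)-h(z')\|\le\|\Delta z\|+(\Lambda/\zeta)|\Delta t|.$$

Choose $k>1/\delta$ with $\mu k<1$. For $k'$ large enough,

$$\|h(z)-h(z')\|^2\le k^2\|\Delta z\|^2+k'^2|\Delta t|^2 .$$

Thus $(z,t)\mapsto h(z)$ is nonexpansive on $\operatorname{gph}\Omega$ for a Hilbert norm on $H\times\mathbb R$. By Kirszbraun's theorem [10, 18], it has a nonexpansive extension to the whole space. □

Define $\Psi_t(z):=G(\tilde h(z,t))$ and fix $\theta\in(\mu k,1)$. The *inner iteration* for $\Psi_t$ is that of Covitz and Nadler [5]. Starting from $w_0$, it selects $w_{j+1}\in\Psi_t(w_j)$ with

$$\|w_1-w_0\|\le2\operatorname{dist}(w_0,\Psi_t(w_0)),\qquad\|w_{j+1}-w_j\|\le\theta\|w_j-w_{j-1}\|\quad(j\ge1).$$

Such selections exist because $\Psi_t$ has closed values and is $M$-Lipschitz with constant $\mu k<\theta$. The iterates converge to a point $w\in\Psi_t(w)$ with

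$$\|w-w_0\|\le\frac{2}{1-\theta}\operatorname{dist}(w_0,\Psi_t(w_0)).\tag{6}$$

**Algorithm 1**

**Step 0** Set $t_0=-\tau_*$, $\alpha_0=1$ and $n=0$. Use the inner iteration to find $z_0\in\Psi_{t_0}(z_0)$.

**Step 1** Run the inner iteration for $\Psi_{t_n+\alpha_n}$ from $z_n$, and call its limit $\hat z_n$.

**Step 2** Solve the frozen problem at $\hat z_n$ to obtain some $\hat\tau_n\in\Omega(\hat z_n)$.

**Step 3** If $t_n+\alpha_n\le\hat\tau_n$, accept the step and set $(z_{n+1},t_{n+1},\alpha_{n+1})=(\hat z_n,t_n+\alpha_n,\alpha_n)$. Otherwise, reject it and set $(z_{n+1},t_{n+1},\alpha_{n+1})=(z_n,t_n,\alpha_n/2)$. Increase $n$ by one and go to Step 1.

**Discussion** Following fixed points of a set-valued contraction along a parameter is the idea behind the continuation theorem of Frigon and Granas [7]. Here the parameter is a trial value of a multiplier, and the step size control keeps it from overshooting. The method is conceptual, since $\tilde h$ is not explicit in general and each inner iteration is run to its limit.

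## 4 Existence and Convergence Theorems

**Theorem 4.1** *Let $S$ be $\delta$-monotone up to one scalar, let $(A,G)$ be regular, and let $G$ be $M$-Lipschitz with constant $\mu<\delta$. Then the pairs $(h(z_n),z_n)$ generated by Algorithm 1 converge strongly to a solution of (2). In particular, $\mu_{\rm cl}(S)\ge\delta$.*

**Proof** By induction, $z_n\in\Psi_{t_n}(z_n)$ and $t_n\le\max\Omega(z_n)\le\tau_*$. Hence $t_n$ increases to a limit $t$. By (6),

$$\|\hat z_n-z_n\|\le c\,\alpha_n,\qquad c:=2\mu k'/(1-\theta).$$

Thus $\|z_{n+1}-z_n\|\le c(t_{n+1}-t_n)$, and $z_n$ converges to some $z$. Since $\Psi$ is $M$-Lipschitz in $(z,t)$ and has closed values, $z\in\Psi_t(z)\subset G(H)$. Since $\operatorname{gph}\Omega$ is closed, $t\le\max\Omega(z)$.

Because $t_n$ is bounded, infinitely many steps are rejected. Therefore $\alpha_n\to0$ and $\hat z_n\to z$. Along the rejected steps $t_n+\alpha_n>\hat\tau_n$, which gives $t\ge\min\Omega(z)$. So $t\in\Omega(z)$, and $z\in G(\tilde h(z,t))=G(h(z))$. Finally, $h(z_n)\to h(z)$ by Lemma 2.4. □

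**Corollary 4.2** *Let $F:H\to H$ be Lipschitz and strongly monotone, and let $C\supset B(0,r)$ be closed and convex. Then*

$$\mu_{\rm cl}(F+N_C)\ge\min\{\delta(F),\delta(V_C)\}.$$

**Proof** Call the minimum $\delta$ and assume that it is positive. Take $\tau(u,s)=\langle s-F(u),u\rangle$. On the graph, either $\tau=0$ and $s=F(u)$, or $\tau>0$ and $s=F(u)+\tau v$ with $v\in V_C(u)$. Consider two points with $\tau\le\tau'$, and put

$$w=F(u)-F(u')+\tau(v-v'),$$

omitting the last term if $\tau=0$. Then $\langle\Delta u,w\rangle\ge\delta\|\Delta u\|\|w\|$ and $\|\Delta s-w\|\le|\Delta\tau|/r$. Thus (5) holds. □

For a half-space, or a ball centered at $0$, we have $\delta(V_C)=1$. For regular pairs, such a constraint can therefore be added without lowering the constants of [15, 19].

**Theorem 4.3** *For every maximal and strongly monotone $S$, we have $\mu_{\rm sv}(S)\ge\delta_e(S)$.*

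**Proof** For a nonempty bounded set $E$, let $\chi(E)$ be the infimum of the radii $r$ such that finitely many balls of radius $r$ cover $E$. In a Hilbert space,

$$\chi(E)=\sup\{\limsup\|x_n-x\|\mid x_n\in E,\ x_n\rightharpoonup x\}.$$

Indeed, $\limsup\|x_n-x\|\le\limsup\|x_n-y\|$ for every $y$, which gives one inequality. For the other, let $r<\chi(E)$, choose each $x_n\in E$ at distance greater than $r$ from the span of its predecessors, and pass to a weakly convergent subsequence.

Let $(A,G)$ be regular, with $G$ single-valued and of Lipschitz constant $\mu<\delta_e(S)$. Let $E\subset G(H)$ be bounded. Take $z_n\in E$ with $u_n=h(z_n)\rightharpoonup u$ and $\|u_n-u\|\to a>0$, and choose $s_n\in\Sigma(z_n)$. Along a subsequence, $s_n\rightharpoonup s$, $z_n\rightharpoonup z$, and

$$\|s_n-s\|\to b,\qquad\|z_n-z\|\to c,\qquad\langle u_n-u,s_n-s\rangle\to q.$$

Apply (4) and strong monotonicity to the indices $n,m$, and let first $m$ and then $n$ tend to infinity. This gives $\zeta a^2\le q\le bc$. Since also $q\ge\delta_e(S)ab$, we obtain $\delta_e(S)a\le c$. Hence $\chi(h(E))\le\chi(E)/\delta_e(S)$.

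The continuous mapping $h\circ G$ thus sends the closed ball of radius $R_0$ into itself and multiplies $\chi$ by at most $\mu/\delta_e(S)<1$. By Darbo's theorem [6], it has a fixed point. □

Both theorems extend to the other couplings in (1). Write $J^z=(I+\rho A(\cdot,z))^{-1}$ for a fixed $\rho>0$.

**Corollary 4.4** *In (1), let $N(x,y)=x+y$, and assume as in [1] that $\|J^z(w)-J^{z'}(w)\|\le\lambda\|\Delta z\|$ for all $w,z,z'$, with $\lambda>0$. Let $I-p$, $T$ and $G$ have nonempty closed values and be $M$-Lipschitz with constants $\mu_1,\mu_2,\mu_3>0$. Suppose that the problems*

$$s\in S(u),\qquad 0\in s+y+A(u-m,z)$$

*have uniformly bounded solutions $(u,s)$ for $(m,y,z)$ in the range of $\mathcal G:=(I-p)\times T\times G$. Put*

$$\Theta=\mu_1+\lambda\mu_3+\frac2\zeta\Big(\mu_2+\frac{\lambda\mu_3}\rho\Big).$$

*Then (1) is solvable if $S$ is $\delta$-monotone up to one scalar with $\delta>\Theta$. It is also solvable if $T$ and $G$ are single-valued and $\delta_e(S)>\Theta$.*

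**Proof** If $a\in A(w,z)$, then $\xi=J^{z'}(w+\rho a)-w$ satisfies $\|\xi\|\le\lambda\|\Delta z\|$ and $a-\xi/\rho\in A(w+\xi,z')$. For two frozen solutions, monotonicity therefore gives

$$\langle\Delta u-a_1,\Delta s+a_2\rangle\le0,\qquad a_1=\Delta m-\xi,\quad a_2=\Delta y+\xi/\rho.$$

Treating the cases $\|\Delta u\|\le\|a_1\|$ and $\|\Delta u\|>\|a_1\|$ separately, we get

$$\langle\Delta u,\Delta s\rangle\le\big(\|a_1\|+2\|a_2\|/\zeta\big)\|\Delta s\|.$$

Let $c_1=1$, $c_2=2/\zeta$ and $c_3=\lambda(1+2/(\rho\zeta))$, so that $\Theta=\sum c_i\mu_i$. Give $H^3$ the Hilbert norm $\|w\|^2=\Theta\sum c_i\|w_i\|^2/\mu_i$. Then $\sum c_i\|w_i\|\le\|w\|$, so (4) holds for the parameter $(m,y,z)$. Also, $\mathcal G$ is $M$-Lipschitz with constant $\Theta$.

The rest of Lemma 2.4 follows as before, because the shifts $\xi$ tend to zero along convergent parameter sequences. The proofs of Theorems 4.1 and 4.3 use $A$ only through that lemma, so they apply to $\mathcal G$. □

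## 5 Nonexistence and Threshold Theorems

This section proves converses to the results above. The first lemma is a Lipschitz version of Strother's example [17] of a continuous set-valued mapping of the disc without a fixed point.

**Lemma 5.1** *For every $k>1$ there are $\eta>0$ and a mapping $\Gamma$ from $\mathbb R^2$ to the nonempty closed subsets of the unit circle such that $\Gamma$ is $M$-Lipschitz with constant $k$, and $e\notin\Gamma(y)$ whenever $|y-e|\le\eta$.*

**Proof** For small $\epsilon>0$, put $\alpha(y)=\min\{1,\epsilon(|y|-1+\epsilon)^+\}$. Let $\Gamma(y)$ consist of the unit vectors making an angle of at least $\alpha(y)$ with $y$. It is the whole circle if $\alpha(y)=0$.

On the disc $|y|\le1-\epsilon$, the mapping $\Gamma$ is constant. Along a segment that avoids the interior of this disc,

$$M(\Gamma(y),\Gamma(y'))\le\angle(y,y')+|\alpha(y)-\alpha(y')|\le\Big(\frac1{1-\epsilon}+\epsilon\Big)|y-y'|.$$

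Splitting an arbitrary segment gives the same constant globally. If $y$ is close enough to a unit vector $e$, then $\angle(y,e)<\epsilon^2/2\le\alpha(y)$. □

**Example 5.2** In $\mathbb R^2\times\mathbb R^2$, let $C=\{(x,y)\mid y\le0\}$, $D=\{(x,y)\mid y=\epsilon x\}$ and $f=(0,0,1/\epsilon,1/\epsilon)$. For a unit vector $e$ and $z=(0,-\epsilon e)$, the point of $C\cap(D+z)$ nearest to $f$ is $(e,0)$. Thus (2) has no solution for

$$S=I+N_C,\qquad A=N_D-f,\qquad G(x,y)=\{0\}\times(-\epsilon\Gamma(x)),$$

although the Lipschitz constant $k\epsilon$ of $G$ is arbitrarily small.

**Lemma 5.3** *Let $B$ be maximal monotone on a Hilbert space $X$, and let $(u_0,s_0)\in\operatorname{gph}B$. Let $U,L,Z:\mathbb R^2\to X$ be linear, with*

$$\operatorname{dist}\big((u_0+Ue,s_0+Le),\operatorname{gph}B\big)=o(|e|),\qquad\langle Ze-Ue,Le\rangle>0\quad(e\ne0).$$

*Then there is a continuous, affine, strongly monotone $A$ such that the solution $h(z)$ of $0\in B(u)+A(u-z)$ satisfies*

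$$h(Ze)=u_0+Ue+o(|e|).$$

*If $B=S$ and $U$ is an isometry, then $\mu_{\rm cl}(S)\le\|Z\|$.*

**Proof** The mapping $U-Z$ is injective. On its range $E$, define $A_1(U-Z)e=-Le$. The form $\langle A_1w,w\rangle$ is positive definite on $E$. Extend $A_1$ linearly by a large multiple of the identity on $E^\perp$, so that it becomes strongly monotone, and set $A(w)=A_1(w-u_0)-s_0$.

Choose $(u(e),s(e))\in\operatorname{gph}B$ within $o(|e|)$ of $(u_0+Ue,s_0+Le)$. Then $s(e)+A(u(e)-Ze)=o(|e|)$, and strong monotonicity gives $h(Ze)=u(e)+o(|e|)$.

For the last claim, take $\beta>0$ and

$$G(u)=\beta Z\,\Gamma\big(U^*(u-u_0)/\beta\big).$$

This mapping is $M$-Lipschitz with constant $k\|Z\|$, and $(A,G)$ is regular by (b). A solution of (2) would give a unit vector $e\in\Gamma(y)$ with $y=U^*(h(\beta Ze)-u_0)/\beta$. For small $\beta$ we have $|y-e|\le\eta$, a contradiction. Now let $k\downarrow1$. □

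If $\partial C$ is $C^2$, let $\nu$ be its outer unit normal. The shape operator $W_x$ is the derivative of $\nu$ on the tangent space at $x$. Let $\kappa_\pm(x)$ be the ends of its spectrum, and put

$$\gamma(C):=\inf\{\varphi(\kappa_-(x),\kappa_+(x))\mid x\in\partial C,\ W_x\ne0\}.$$

Thus $\gamma(C)>0$ exactly when $\kappa_+\le K\kappa_-$ on $\partial C$ for some constant $K$.

**Theorem 5.4** *Let $\dim H\ge3$. Let $C$ be closed and convex, with $C^2$ boundary and $B(0,r)\subset C\subset B(0,R)$. Then*

$$\frac{r^2}{4R^2}\,\gamma(C)\le\delta(V_C)\le\mu_{\rm cl}(I+N_C)\le\gamma(C).$$

**Proof** The middle inequality is Corollary 4.2.

For the first inequality, let $g$ be the gauge of $C$, so that $V_C=\nabla g$ on $\partial C$. At $x\in\partial C$, put $v=\nabla g(x)$ and $\Pi e=e-\langle v,e\rangle x$. Then $\|\Pi\|\le2R/r$. Homogeneity gives $D^2g(x)x=0$, and so $D^2g(x)=\|v\|\,\Pi^*W_x\Pi$. By (3), at every positive multiple $y$ of $x$,

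$$\langle D^2g(y)e,e\rangle\ge\frac{r\gamma(C)}{2R}\,\|D^2g(y)e\|\operatorname{dist}(e,\mathbb Ry).\tag{7}$$

Take distinct $x,x'\in\partial C$. Suppose that the line through them is at distance at least $r/2$ from $0$. Then $\operatorname{dist}(\Delta x,\mathbb Ry)\ge\frac r{2R}\|\Delta x\|$ for $y$ on the chord, and integrating (7) with $e=\Delta x$ gives the required bound.

Otherwise, the chord contains a point $y$ with $\|y\|<r/2$. Then $\langle v,x-x'\rangle\ge\langle v,x-y\rangle\ge1/2$, and likewise at $x'$. Hence $\langle\Delta x,\Delta v\rangle\ge1\ge\frac r{4R}\|\Delta x\|\|\Delta v\|$, which also suffices.

For the last inequality, let $\mu>\gamma(C)$. By (3), there are $x\in\partial C$ and a unit tangent vector $a_1$ with $\langle a_1,W_xa_1\rangle<\mu\|W_xa_1\|$. Choose $\sigma>0$ so large that $l=a_1+\sigma W_xa_1$ satisfies $\langle a_1,l\rangle<\mu\|l\|$. Choose a unit tangent vector $a_2\perp a_1$, and set

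$$Ue=e_1a_1+e_2a_2,\qquad Ze=\mu\big(e_1l/\|l\|+e_2\nu(x)\big).$$

For a parameter $\ell>0$ and small $e$, the pair

$$u(e)=\frac{x+Ue}{g(x+Ue)},\qquad s(e)=u(e)+(\sigma+\ell e_2)\nu(u(e))$$

lies in $\operatorname{gph}(I+N_C)$. Its derivative at $0$ is $(U,L)$, where $Le=(I+\sigma W_x)Ue+\ell e_2\nu(x)$.

In the form $\langle Ze-Ue,Le\rangle$, the coefficient of $e_1^2$ is $\mu\|l\|-\langle a_1,l\rangle>0$. The only term involving $\ell$ is $\mu\ell e_2^2$. The form is therefore positive definite for large $\ell$, and Lemma 5.3 gives $\mu_{\rm cl}(I+N_C)\le\|Z\|=\mu$. □

**Corollary 5.5** *(i) Let $\dim H\ge3$ and $C=\{x\mid\langle Qx,x\rangle\le1\}$, where $Q$ is bounded and self-adjoint and its spectrum has ends $a^{-2},b^{-2}$, with $a,b>0$. Then*

$$\mu_{\rm cl}(I+N_C)=\frac{2ab}{a^2+b^2}.$$

*(ii) Let $S$ be a symmetric matrix with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$, where $n\ge4$. Then*

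$$\mu_{\rm cl}(S)=\max\{\varphi(\lambda_1,\lambda_{n-1}),\varphi(\lambda_2,\lambda_n)\}.$$

**Proof** (i) Here $V_C(x)=Qx$, so $\delta(V_C)\ge\delta(Q)$. Given $e$, choose $x\in\partial C$ with $Qx$ orthogonal to $e$ and $Qe$. Then $W_xe=Qe/\|Qx\|$, so $\gamma(C)\le\delta(Q)$. Apply Theorem 5.4 and (3).

(ii) Let $f_1,\dots,f_n$ be corresponding orthonormal eigenvectors. Replacing $\lambda_n$ by $\lambda_{n-1}$ changes $S\Delta u$ by a fixed vector times $\langle\Delta u,f_n\rangle$. So (5) holds with $\tau=\langle u,f_n\rangle$ and $\delta=\varphi(\lambda_1,\lambda_{n-1})$. The other lower bound is obtained symmetrically.

For the upper bound, choose unit vectors $a_1\in\operatorname{span}(f_1,f_{n-1})$ and $a_2\in\operatorname{span}(f_2,f_n)$ that attain the cosine of $S$ on these planes. For any $\mu$ above the stated maximum, Lemma 5.3 applies with $Ue=\sum e_ia_i$, $L=SU$ and $Ze=\mu\sum e_iSa_i/\|Sa_i\|$. □

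The next theorem makes no smoothness assumption.

**Theorem 5.6** *Let $\dim H\ge4$, and let $C$ be closed and convex with $B(0,r)\subset C\subset B(0,R)$. Then $\mu_{\rm cl}(I+N_C)>0$ if and only if $\delta(V_C)>0$.*

**Proof** Corollary 4.2 gives sufficiency. Suppose that $\delta(V_C)=0$. We will magnify sections of $C$ to obtain a cylinder, construct a counterexample for the cylinder, and transfer it back to $C$.

*Choice of scales.* There are $\epsilon=\epsilon_j\downarrow0$ and pairs $(x,v),(x',v')\in\operatorname{gph}V_C$, depending on $j$, such that

$$t:=\epsilon\|\Delta x\|\|\Delta v\|>0,\qquad\langle\Delta x,\Delta v\rangle\le\epsilon t .$$

Note that $t\to0$. All estimates below are for large $j$.

Let $m=(x+x')/2$. The number $\langle\Delta x,\Delta v\rangle$ is the sum of the nonnegative numbers $1-\langle v,x'\rangle$ and $1-\langle v',x\rangle$. Therefore

$$\langle v,m\rangle,\ \langle v',m\rangle\in[1-\epsilon t,1].$$

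Let $\Pi w=w-\langle v,w\rangle m/\langle v,m\rangle$ be the projection onto $v^\perp$ along $m$. Then $\|\Pi\|\le3R/r$.

Let $a$ be the largest radius such that $(1-t)m+y\in C$ for all $y\in v^\perp$ with $\|y\|\le a$. We claim that

$$rt\le a\le12(R/r)\,\epsilon\|\Delta x\|.\tag{8}$$

The lower bound follows from convexity. For the upper bound, $y_0=\Pi(v'-v)/\|\Delta v\|$ satisfies $\|y_0\|\le3R/r$ and

$$\langle v',y_0\rangle=\langle v'-v,y_0\rangle\ge\|\Delta v\|-2\epsilon t/r\ge\|\Delta v\|/2 .$$

On the other hand, $(1-t)m+y\in C$ implies $\langle v',y\rangle\le2t$. Taking $y$ parallel to $y_0$ proves (8).

*The limiting cylinder.* Write $x-m=y_1+\theta_1m$ with $y_1\in v^\perp$. Then $0\le\theta_1\le2\epsilon t$ and $\|y_1\|\ge\|\Delta x\|/4$, so $\|y_1\|/a\to\infty$. Choose $y_2\in v^\perp$ with $\|y_2\|\le2a$ and $(1-t)m+y_2\notin C$.

Let $E:\mathbb R^3\to v^\perp$ be a linear isometry whose range contains $y_2$ and which sends the first basis vector to $y_1/\|y_1\|$. Define

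$$K(y,\theta)=aEy-t\theta m,\qquad C_j=\{w\in\mathbb R^4\mid m+Kw\in C\}.$$

The closed convex set $C_j$ contains

* the points $\pm(\|y_1\|/a,0,0,-\theta_1/t)$,
* the points $(0,\theta)$ with $0\le\theta\le1/t$, and
* the points $(y,1)$ with $|y|\le1$.

It lies in $\{\theta\ge-2\epsilon\}$, because $\langle v,\cdot\rangle\le1$ on $C$. It omits some point $(y,1)$ with $|y|\le2$.

Pass to a subsequence along which $C_j\to C_\infty$ in the Painlevé–Kuratowski sense. Then the projections onto $C_j$ converge to the projection onto $C_\infty$, and each compact subset of $\operatorname{int}C_\infty$ eventually lies in $C_j$ [16, Chapter 4]. It follows that

$$C_\infty=\{(b,y,\theta)\in\mathbb R\times\mathbb R^2\times\mathbb R\mid\theta\ge\psi(y)\},$$

where $\psi:\mathbb R^2\to[0,\infty]$ is closed and convex, $\psi(0)=0$, $\psi\le1$ on the unit disc, and $\psi\not\equiv0$.

*A counterexample for the cylinder.* The mapping $P=(I+\partial\psi)^{-1}$ is Lipschitz, and so is differentiable almost everywhere. We claim that it has a derivative $D\notin\{0,I\}$ at some point $w_0$.

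If not, the off-diagonal partial derivatives of $P$ vanish, so each component depends only on its own variable. The two diagonal derivatives agree and are therefore constant. Since $P(0)=0$, this forces $P=I$ or $P=0$. The first gives $\psi\equiv0$, and the second gives $\operatorname{dom}\partial\psi=\{0\}$. Both are impossible.

Put $\xi=w_0-Pw_0$, $n=(0,\xi,-1)$ and $\iota(y)=(0,y,\langle\xi,y\rangle)$, so that $n\perp\iota(y)$. Choose $w_1,w_2$ with $(I-D)w_1\ne0$ and $Dw_2\ne0$. Fix $\omega\in(0,1]$, and write $d(e)=\omega e_1w_1+e_2w_2$ and $w=w_0+d(e)$. For $\ell>0$ and small $e$, the pair

$$u(e)=(e_1,Pw,\psi(Pw)),\qquad s(e)=(1+\ell e_2)(0,w-Pw,-1)$$

belongs to $\operatorname{gph}N_{C_\infty}$. It is differentiable at $e=0$, because $\psi(Pw)-\psi(Pw_0)$ lies between $\langle\xi,Pw-Pw_0\rangle$ and $\langle w-Pw,Pw-Pw_0\rangle$. The derivatives are

$$Ue=(e_1,0,0)+\iota(Dd(e)),\qquad Le=(0,(I-D)d(e),0)+\ell e_2n.$$

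Let $Ze=\omega(e_1\iota(w_1)+e_2n)$. In $\langle Ze-Ue,Le\rangle$, the coefficient of $e_1^2$ is $\omega^2|(I-D)w_1|^2>0$, and the only term involving $\ell$ is $\ell\omega|n|^2e_2^2$. Hence the form is positive definite for large $\ell$.

A left inverse of $U$ is

$$\pi(b,y,\theta)=\Big(b,\ \frac{\langle y-\omega bDw_1,Dw_2\rangle}{|Dw_2|^2}\Big).$$

It does not involve $\theta$, and $\|\pi\|\|Z\|\le c\,\omega$ with $c$ independent of $\omega$ and $j$.

Take $\Gamma$ and $\eta$ from Lemma 5.1 with $k=2$, and put $u_0=u(0)$. Lemma 5.3 gives an affine strongly monotone $A_0$ and a number $\beta>0$ such that, for every unit vector $e$,

$$0\in N_{C_\infty}(w)+A_0(w-\beta Ze)\ \Longrightarrow\ |\pi(w-u_0)/\beta-e|\le\eta/2 .$$

This inclusion can be written as a fixed point equation for a projected step, which is a contraction with a constant independent of the convex set. Its solution is therefore stable under $C_j\to C_\infty$ and under small additive perturbations, uniformly in $e$. So we can fix $j$ and $q_0>0$ such that, for all $|q|\le q_0$ and $|e|=1$,

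$$0\in q+N_{C_j}(w)+A_0(w-\beta Ze)\ \Longrightarrow\ |\pi(w-u_0)/\beta-e|\le\eta.\tag{9}$$

*Transfer to $C$.* Let $X$ be the range of $K$, a subspace containing $m$, and let $P_X$ be the orthogonal projection onto it. For $\sigma\ge R\|K\|/q_0$, define

$$A(y)=\sigma(K^{-1})^*A_0\big(K^{-1}(y-m)\big)+X^\perp\quad(y\in X),$$

and let $A(y)=\emptyset$ for $y\notin X$. Define also

$$G(u)=\beta KZ\,\Gamma\Big(\pi\big(K^{-1}(P_Xu-m)-u_0\big)/\beta\Big).$$

Then $A$ is maximal monotone, and $(A,G)$ is regular by (c) with $w=0$.

Suppose that $(u,z)$ solves (2). Then $u=m+Kw$ for some $w\in C_j$, and $z=\beta KZe$ with $e\in\Gamma(\pi(w-u_0)/\beta)$. Applying $K^*/\sigma$ to (2) gives the left side of (9) with $q=K^*u/\sigma$. This contradicts Lemma 5.1.

Finally, (8) gives $\|K\|\le a+tR\le2aR/r$. Since $\pi$ does not involve $\theta$, we have $\|\pi K^{-1}\|\le\|\pi\|\|\Pi\|/a$. Thus $G$ is $M$-Lipschitz with constant at most $12c\,\omega R^2/r^2$, and $\omega$ is arbitrarily small. □

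In particular, every full-dimensional polytope in $\mathbb R^n$, $n\ge4$, has threshold zero. Indeed, two points common to adjacent facets, paired with the two facet normals, give $\langle\Delta x,\Delta v\rangle=0$.

For single-valued $G$, all mappings $S$ can be treated.

**Theorem 5.7** *There is an absolute constant $c_0$ such that every maximal and strongly monotone $S$ on a Hilbert space satisfies*

$$\delta_e(S)\le\mu_{\rm sv}(S)\le c_0\,\delta_e(S).$$

**Proof** The first inequality is Theorem 4.3. We will take $c_0\ge2$, so we may assume $\delta_e(S)<1/2$.

Lin and Sternfeld [12] proved that a convex subset of a normed space that is not totally bounded has a Lipschitz self-mapping $\Phi$ with $d:=\inf\|x-\Phi(x)\|>0$. Apply this to the closed convex hull of an orthonormal sequence. Then $d$ and the Lipschitz constant $\ell$ of $\Phi$ are absolute constants.

Choose a weakly convergent sequence in $\operatorname{gph}S$ that nearly attains $\delta_e(S)$. Translating the variables $u$ and $s$, or rescaling them separately by positive factors, does not change $\mu_{\rm sv}$. So we may assume that

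$$u_n,s_n\rightharpoonup0,\qquad\|u_n\|,\|s_n\|\to1,\qquad\langle u_n,s_n\rangle\to\epsilon .$$

Here $\epsilon<1/2$ is as close to $\delta_e(S)$ as we wish, and $\epsilon>0$ by strong monotonicity. Gram–Schmidt orthogonalization along a subsequence gives an orthonormal system $\{e_n,f_n\}$ with

$$u_n-e_n\to0,\qquad s_n-\epsilon e_n-\sqrt{1-\epsilon^2}\,f_n\to0.$$

Define a skew operator by $Je_n=f_n$ and $Jf_n=-e_n$, with $J=0$ on the orthogonal complement of the system. Put

$$L=\epsilon I+\sqrt{1-\epsilon^2}\,J,\qquad\kappa=\epsilon(1+3/d^2),\qquad A=\kappa I-L,\qquad Z=\kappa A^{-1}.$$

Then $\langle Aw,w\rangle=(\kappa-\epsilon)\|w\|^2$. On the closed span of the system, $Z$ has norm at most $2\kappa$.

The frozen solutions $(u,s)$ at the points $Za$ with $\|a\|\le1$ are uniformly bounded. Compare them with $(u_n,s_n)$, using monotonicity of $S$. There is an $n_0$ such that all of them satisfy

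$$\langle u-e_n,s-Le_n\rangle\ge-\epsilon\qquad(n\ge n_0).$$

We average these inequalities, as in the transportation formula of [4]. Let $Y$ be the closed convex hull of $\{e_n\mid n\ge n_0\}$. Since $\langle e_n,Le_n\rangle=\epsilon$ and $\langle a,La\rangle\ge0$, we obtain

$$\langle u-a,s-La\rangle\ge-2\epsilon\qquad(a\in Y).$$

For the frozen solution at $Za$, we have $s-La=-A(u-a)$. Hence

$$\|h(Za)-a\|^2\le\frac{2\epsilon}{\kappa-\epsilon}<d^2\qquad(a\in Y).\tag{10}$$

Regard $\Phi$ as a self-mapping of $Y$, and let $G(u)=Z\Phi(P_Yu)$, where $P_Y$ is the metric projection. The pair $(A,G)$ is regular by (b). If $u$ solved (2), then (10) with $a=\Phi(P_Yu)$ would give

$$\|P_Yu-\Phi(P_Yu)\|\le\|u-a\|<d,$$

which is impossible. The Lipschitz constant of $G$ is at most $2\ell(1+3/d^2)\epsilon$, and the theorem follows. □

**Example 5.8** Let $C$ be a finite intersection of balls and half-spaces, with nonempty interior. Along a weakly convergent sequence in $\operatorname{gph}(I+N_C)$, the Lagrange multipliers are bounded by Slater's condition. Along a subsequence, therefore, $s_n-s=c(u_n-u)+o(1)$ with $c\ge1$. Hence $\mu_{\rm sv}(I+N_C)=1$.

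For the nonnegative cone of $\ell_2$, take $u_n=\epsilon e_{2n}$ and $s_n=u_n-e_{2n+1}$, and let $\epsilon\downarrow0$. This gives $\mu_{\rm sv}(I+N_C)=0$.

## 6 Summary

The strongly monotone part of a mixed quasi-variational inequality can be allowed empty and unbounded values, as proposed in [1]. For regular data, a threshold independent of $A$ exists under the following exact conditions. With single-valued $G$, the condition is $\delta_e(S)>0$. With closed-valued $G$ and $S=I+N_C$, for a bounded convex body in dimension at least four, it is $\delta(V_C)>0$. For $C^2$ bodies this is pinching of the principal curvatures, and dimension three is then included.

We have not characterized the closed-valued threshold for arbitrary $S$, or for nonsmooth bodies in dimension three. Solvability at the threshold itself and the best value of $c_0$ also remain open.
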